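# The Efficiency Limit of One-Round Aggregation of Local M-Estimators in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-round scheme of Bao and Xiong (2021), each of $m$ local machines reports only the M-estimator computed from its $n$ observations. The master machine combines these reports with $n$ observations of its own. We ask how accurate the best combination can be, and answer for logistic regression in fixed dimension $p$ with an unknown covariate distribution. For polynomially many machines, the optimal rate is $(mn)^{-1/2}+n^{-5/2}$. The centralized rate therefore survives up to $m\asymp n^4$, whereas naive averaging and the estimator of Bao and Xiong lose it beyond $m\asymp n$. Centralized efficiency is attainable if and only if $m=o(n^2)$. Throughout $n^2\ll m\ll n^4$, the best asymptotic covariance is exactly $(p+10)/8$ times the centralized one, whatever the covariate distribution. The optimal estimators recover the bias of the reports from their skewness.

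## 1 Introduction

When data are spread over many sites, a site often releases nothing beyond the coefficients returned by its fitting routine. It may be impossible to contact the site again or to change its software. Any gain in accuracy must then come from the way the master machine combines the coefficients.

We study this problem for logistic regression. Let $\psi(u)=\log(1+e^u)$ and $\sigma=\psi'$. An observation $(X,Y)\in\mathbb R^p\times\{0,1\}$ satisfies

$$X\sim Q,\qquad \mathbb P(Y=1\mid X)=\sigma(X^{\rm T}\theta),\tag{1.1}$$

where both $\theta$ and $Q$ are unknown. Machine $k\in\{0,\dots,m\}$ holds $n$ independent observations indexed by $\mathcal H_k$. Machine $0$ is the master, and the total sample size is $N=(m+1)n$. The local M-estimators are

$$\hat\theta_k=\arg\min_{t\in\Theta}L_k(t),\qquad L_k(t)=\frac1n\sum_{i\in\mathcal H_k}\{\psi(X_i^{\rm T}t)-Y_iX_i^{\rm T}t\}.\tag{1.2}$$

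An *aggregator* is any measurable function of $\hat\theta_1,\dots,\hat\theta_m$ and the master's raw sample. The CASE estimator of Bao and Xiong (2021) is an aggregator that evaluates the master's Hessian at every report. Its guarantee is no better than that of the naive average, which raises the question of how much this information is worth. We have two aims:

1. Find the largest $m$ for which some aggregator has the centralized rate $N^{-1/2}$.
2. Find the smallest asymptotic covariance of an aggregator, and attain it.

### 1.1 Related Work

Zhang et al. (2013) showed that averaging has the centralized rate when $m=O(n)$, and Rosenblatt and Nadler (2016) computed its bias. Lin and Xi (2011) weighted the local estimators by local Hessians. Bao and Xiong (2021) replaced these by the master's Hessians, and their condition in fixed dimension is again $m=O(n)$.

Several methods reach $m$ of about $n^2$ by asking more of the local machines. Zhang et al. (2013) use subsampled refits, and Gu and Chen (2022) use local bias corrections. Yin (2022) collects gradients as well as estimators, recovers the Fisher information from their variation across machines, and estimates second-order terms on the master. We use the last two ideas as well.

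The closest lower bound is that of Liu and Ihler (2014). They treat arbitrary combinations of local maximum likelihood estimators in a fully parametric model with a fixed number of machines, where the loss is of second order. Tepavčević et al. (2026) include a server sample and give sharp conditions for sample-size weighted averaging, but leave other rules open. Salehkaleybar et al. (2021) bound the error under a bit budget for worst-case losses. None of these works gives the first-order limit for aggregators.

The leading bias in generalized linear models is classical (Cordeiro and McCullagh, 1991), as is the relation between mean, mode and skewness (Haldane, 1942). Model-based third cumulants appear in median bias reduction (Kenne Pagui et al., 2017). Our density expansion follows the tilting method of Field (1982) and Almudevar et al. (2000). One of our constructions uses score matching (Hyvärinen, 2005).

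### 1.2 Our Contributions

Let $I$ be the Fisher information of one observation.

1. We show that CASE has the same leading bias as the naive average, with the opposite sign.
2. We give a closed-form skewness correction that has the centralized rate for $m=O(n^3)$ and uses no raw data. A further correction on the master extends this to $m=O(n^4)$.
3. We prove the following efficiency bounds over all aggregators, and attain each of them.

| Number of machines | Optimal asymptotic covariance |
|---|---|
| $m\ll n^2$ | $I^{-1}/N$ |
| $m/n^2\to\lambda\in(0,\infty)$ | $V_\lambda/N$, given in (4.2) |
| $n^2\ll m\ll n^4$ | $\frac{p+10}{8}\,I^{-1}/N$ |
| $n^{r-1}\ll m\ll n^r$, $r=5,6,\dots$ | $W_r/n^5$, with $W_r$ positive definite |

The results concern a correctly specified model of fixed dimension whose covariates are bounded and have a density. The lower bounds do not apply if local machines may send other messages, such as bias-corrected estimators. At $m\asymp n^r$ with integer $r\ge4$, we determine the rate but not the constant.

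### Notation

We write $\psi_j$ for the $j$th derivative of $\psi$, evaluated at $X^{\rm T}\theta$ unless stated otherwise. Tensors carry the Frobenius inner product, and $\xi[z^j]=\langle\xi,z^{\otimes j}\rangle$. For a symmetric 3-tensor $\xi$ and a matrix $A$, the vector $\xi[A]$ has entries $\sum_{j,k}\xi_{ijk}A_{jk}$. We put $\operatorname{tr}\xi=\xi[\mathrm{Id}]$. Its adjoint is $(\operatorname{tr}^*v)_{ijk}=(v_i\delta_{jk}+v_j\delta_{ik}+v_k\delta_{ij})/3$, so

$$\operatorname{tr}\operatorname{tr}^*=\tfrac{p+2}{3}\,\mathrm{Id}.\tag{1.3}$$

Convergence in distribution is written $\Rightarrow$, and $a_n\ll b_n$ means $a_n=o(b_n)$.

## 2 Distributed M-Estimators

Define

$$I=\mathbb E[\psi_2XX^{\rm T}],\qquad T=\mathbb E[\psi_3X^{\otimes3}],\qquad b=-\tfrac12I^{-1}T[I^{-1}].$$

Let $\bar\theta$ be the mean of $\hat\theta_0,\dots,\hat\theta_m$, and let $S_j=(m+1)^{-1}\sum_k(\hat\theta_k-\bar\theta)^{\otimes j}$. With $H_0=\nabla^2L_0$, the CASE estimator is

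$$\hat\theta_{\rm CASE}=\Big(\sum_{k=0}^mH_0(\hat\theta_k)\Big)^{-1}\sum_{k=0}^mH_0(\hat\theta_k)\hat\theta_k .$$

To first order, the law of a report has mean $\theta+b/n$ and mode $\theta-b/n$. The naive average estimates the mean and CASE estimates the mode, so the truth lies halfway between them.

The gap between mean and mode can also be read from the skewness of the reports. This suggests the estimator

$$\hat\theta_{\rm SKEW}=\bar\theta-\tfrac14S_3[S_2^{-1}].\tag{2.1}$$

Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants of a report. Lemma A.3 shows that

$$\kappa_1-\tfrac14\kappa_3[\kappa_2^{-1}]=\theta+n^{-2}\gamma(\theta,Q)+O(n^{-3}).\tag{2.2}$$

Here $\gamma$ is a fixed polynomial in $I^{-1}$ and finitely many moments of $(X,\sigma(X^{\rm T}\theta))$. It is obtained by Gaussian integration from the expansion in Lemma A.2. The master estimates it by $\hat\gamma=\gamma(\bar\theta,\hat Q)$, where $\hat Q$ is the empirical law of its covariates.

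The master thus has two sources of information about $T$. Its own sample has accuracy $n^{-1/2}$, and the skewness has accuracy $(n/m)^{1/2}$. These balance at $m\asymp n^2$.

## 3 Algorithmic Framework

Algorithm 1 weights the two estimates of $T$ by their precisions. For fixed $p$, aggregation takes $O(m+n)$ operations.

**Algorithm 1: Efficient one-round aggregation**

1. Each local machine sends $\hat\theta_k$.
2. The master computes $\bar\theta$, $S_2$, $S_3$, $\hat\gamma$ and
$$B=(nS_2)^{1/2},\qquad \hat T_1=-\tfrac{n^2}{2}(B^{-1})^{\otimes3}S_3 .$$
3. Over $i\in\mathcal H_0$, it regresses $\psi_3(X_i^{\rm T}\bar\theta)(BX_i)^{\otimes3}$ by least squares on a constant and the distinct entries of $\psi_2(X_i^{\rm T}\bar\theta)(BX_i)^{\otimes2}-\mathrm{Id}$. Let $\hat T_0$ be the intercept and $\hat\Omega$ the residual covariance operator.
4. With $\hat M=(\mathrm{Id}+\frac{2m}{3n^2}\hat\Omega)^{-1}$, it outputs
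$$\hat\theta_{\rm EFF}=\bar\theta+\frac1{2n}B\operatorname{tr}\{\hat M\hat T_0+(\mathrm{Id}-\hat M)\hat T_1\}-\frac{\hat\gamma}{n^2}.\tag{3.1}$$

Setting $\hat M=0$ in (3.1) gives $\hat\theta_{\rm SKEW}-\hat\gamma/n^2$.

## 4 Theoretical Results

We work near a fixed pair $(\theta^*,Q^*)$ under the following conditions.

**(C1)** The set $\Theta$ is compact and convex, and $\theta^*\ne0$ is an interior point.

**(C2)** The law $Q^*$ has a bounded Lebesgue density with bounded support.

**(C3)** The dimension $p$ is fixed, $n\to\infty$, $m\to\infty$, and $m\le n^A$ for some constant $A$.

Let

$$\mathcal N_\delta=\{(\theta,Q):\|\theta-\theta^*\|\le\delta,\ \|dQ/dQ^*-1\|_\infty\le\delta\}.$$

A *local sequence* is a sequence $(\theta,Q)=(\theta_n,Q_n)\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. Limiting covariances are evaluated at $(\theta^*,Q^*)$.

We call $V$ *attained at rate* $\nu_n$ if some aggregator satisfies $\nu_n(\hat\theta-\theta)\Rightarrow N(0,V)$ along every local sequence. We call $V$ a *lower bound at rate* $\nu_n$ if every aggregator satisfies

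$$\liminf_n\sup_{\mathcal N_\delta}\mathbb E\,\ell\big(\nu_n(\hat\theta-\theta)\big)\ge\mathbb E\,\ell(N(0,V))\tag{4.1}$$

for all $\delta>0$ and all bounded continuous $\ell\ge0$ with convex symmetric sublevel sets. If both hold, the right side of (4.1) is the exact local minimax risk as $\delta\downarrow0$. All proofs are in the Appendix.

### 4.1 CASE and SKEW Estimators

**Theorem 4.1.** *Under (C1)–(C3), $b(\theta^*,Q^*)\neq0$. Along every local sequence there are $Z_n\Rightarrow N(0,I^{-1})$ such that*

$$\bar\theta-\theta=\frac{Z_n}{\sqrt N}+\frac bn+O(n^{-2}),\qquad \hat\theta_{\rm CASE}-\theta=\frac{Z_n+o_{\mathbb P}(1)}{\sqrt N}-\frac bn+O_{\mathbb P}(n^{-3/2}).$$

Both estimators therefore lose the centralized rate when $m\gg n$. Their midpoint is fully efficient when $m\ll n^2$.

**Theorem 4.2.** *Under (C1)–(C3), along every local sequence there are $Z_n'\Rightarrow N(0,\frac{p+10}8I^{-1})$ such that*

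$$\hat\theta_{\rm SKEW}-\theta=\frac{Z_n'}{\sqrt N}+O(n^{-2}),\qquad \hat\theta_{\rm SKEW}-\frac{\hat\gamma}{n^2}-\theta=\frac{Z_n'}{\sqrt N}+O_{\mathbb P}(n^{-5/2}).$$

The next two subsections show that neither the factor $(p+10)/8$ nor the term $n^{-5/2}$ can be avoided when $m$ is large.

### 4.2 The Efficiency Bound

Put $\tilde X=I^{-1/2}X$. Let $R$ be the residual of $\psi_3\tilde X^{\otimes3}$ after $L^2(Q)$ projection on the constants and the entries of $\psi_2\tilde X^{\otimes2}$. Let $\Omega$ be the covariance of $R$, as an operator on symmetric 3-tensors. It is positive definite by Lemma A.4. For $\lambda\in[0,\infty]$, define

$$M_\lambda=(\mathrm{Id}+\tfrac23\lambda\Omega)^{-1},\qquad V_\lambda=I^{-1/2}\Big\{\mathrm{Id}+\tfrac38\operatorname{tr}\circ(\mathrm{Id}-M_\lambda)\circ\operatorname{tr}^*\Big\}I^{-1/2},\tag{4.2}$$

with $M_\infty=0$. Then $V_0=I^{-1}$, and (1.3) gives $V_\infty=\frac{p+10}8I^{-1}$.

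**Theorem 4.3.** *Assume (C1)–(C3) and $m/n^2\to\lambda\in[0,\infty]$. Then $V_\lambda$ is a lower bound at rate $\sqrt N$. If $m=o(n^4)$, it is attained by $\hat\theta_{\rm EFF}$.*

For example, when $p=1$ the variance inflation is $1+3\lambda\Omega/(12+8\lambda\Omega)$, which rises from $1$ to $11/8$.

### 4.3 The Limit on the Number of Machines

The law of a report reveals its bias of order $n^{-1}$, but only part of its bias of order $n^{-2}$. The rest must be learned from the master's $n$ observations.

**Theorem 4.4.** *Assume (C1)–(C3). For every integer $r\ge5$, the matrix $W_r$ in (A.9) is positive definite. If $m=o(n^r)$, it is a lower bound at rate $n^{5/2}$. If also $m\gg n^{r-1}$, it is attained at that rate.*

**Corollary 4.1.** *Under (C1)–(C3), the local minimax rate over all aggregators is $N^{-1/2}+n^{-5/2}$. The centralized rate is attainable if and only if $m=O(n^4)$. The centralized covariance is attainable if and only if $m=o(n^2)$.*

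## Appendix A: Auxiliary Lemmas

Fix $\delta_0\le1/2$ so small that the closed ball $U$ of radius $2\delta_0$ about $\theta^*$ lies in the interior of $\Theta$ and excludes $0$. All bounds are uniform over $(\theta,Q)\in\mathcal N_{\delta_0}$ and $t\in U$.

### A.1 The Law of a Report

**Lemma A.1.** *For all $x>0$, $\mathbb P(\sqrt n\|\hat\theta_1-\theta\|>x)\le Ce^{-cx^2}$.*

*Proof.* By Hoeffding's inequality for the sample Gram matrix, $L_1$ is $c$-strongly convex on $\Theta$ except with probability $Ce^{-cn}$. Strong convexity gives $\|\hat\theta_1-\theta\|\le C\|\nabla L_1(\theta)\|$, and Hoeffding's inequality applies to this gradient. The exceptional probability is absorbed because only $x\le\sqrt n\operatorname{diam}\Theta$ matters. ∎

Let $g_t=X(Y-\sigma(X^{\rm T}t))$. With $w=t-\theta$, define

$$D_t(X)=X^{\rm T}w\,\sigma(X^{\rm T}t)-\psi(X^{\rm T}t)+\psi(X^{\rm T}\theta),\qquad \Lambda(t)=-\log\mathbb E\,e^{-D_t(X)}.$$

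For small $w$,

$$D_t(X)=\sum_{j\ge2}\frac{j-1}{j!}\psi_j\,(X^{\rm T}w)^j.\tag{A.1}$$

Let $P_t$ be the law under which $X\sim e^{\Lambda(t)-D_t}Q$ and $Y\mid X$ is Bernoulli with mean $\sigma(X^{\rm T}t)$. Comparing Bernoulli likelihoods gives

$$e^{w^{\rm T}g_t}\,d\mathbb P=e^{-\Lambda(t)}\,dP_t.\tag{A.2}$$

Under $P_t$, the vector $g_t$ is centered with covariance $J(t)=E_t[\psi_2(X^{\rm T}t)XX^{\rm T}]\succeq c\,\mathrm{Id}$.

**Lemma A.2.** *For every $K$ and all large $n$, $\hat\theta_1$ has a density $f_n$ on the interior of $U$, and*

$$\log f_n(t)=\frac p2\log\frac n{2\pi}-n\Lambda(t)+\sum_{i=0}^Kn^{-i}c_i(t)+O(n^{-K-1}).$$

*Here $c_0=\frac12\log\det J$. For $i\ge1$, $c_i$ is a fixed polynomial in $J^{-1}$ and the $P_t$-moments of $(X,\sigma(X^{\rm T}t))$. In particular,*

$$c_1=\tfrac18E_t[(\psi_4-\psi_2^2)\|X_t\|^4]-\tfrac1{12}\|T_t\|^2-\tfrac18\|\operatorname{tr}T_t\|^2+\tfrac{p(2-p)}8,\tag{A.3}$$

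*where $X_t=J^{-1/2}X$, $T_t=E_t[\psi_3X_t^{\otimes3}]$, and the $\psi_j$ are evaluated at $X^{\rm T}t$.*

*Proof.* Put

$$\chi(\zeta)=E_te^{\mathrm i\zeta^{\rm T}g_t},\qquad \Psi(\zeta)=E_t[\psi_2(X^{\rm T}t)XX^{\rm T}e^{\mathrm i\zeta^{\rm T}g_t}].$$

*Step 1: bounds on $\chi$.* For either value of $Y$, the map $X\mapsto g_t$ is $x\mapsto x\sigma(x^{\rm T}t)$ up to sign changes. With $u=x^{\rm T}t$, its Jacobian determinant is $\sigma(u)^p(1+u+e^u)/(1+e^u)$. This has a single zero $u_0<-1$, and its modulus is at least $c|u-u_0|$ on the bounded support. The map is injective on each side of the hyperplane $u=u_0$, since $u\sigma(u)$ is strictly monotone there.

By change of variables, $g_t$ therefore has a density $q_t$ with

$$\int q_t^{3/2}\le C\int_{\|x\|\le C_0}|x^{\rm T}t-u_0|^{-1/2}dx\le C.$$

For the last bound, the integrand is bounded if $C_0\|t\|\le1$. Otherwise one integrates first in the direction of $t$. The Hausdorff–Young inequality now gives $\int|\chi|^3\le C$.

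Fix $\delta>0$, and let $\|\zeta\|\ge\delta$ and $\alpha\in\mathbb R$. The points $y$ in the support of $q_t$ with $\zeta^{\rm T}y-\alpha$ within $\tau$ of $2\pi\mathbb Z$ have volume at most $C_\delta\tau$. By Hölder's inequality they have probability at most $1/2$ when $\tau$ is small. Since $1-|\chi(\zeta)|=E_t[1-\cos(\zeta^{\rm T}g_t-\alpha)]$ for some $\alpha$, we get $|\chi(\zeta)|\le1-c_\delta$.

*Step 2: an exact formula.* Let $g_+(t)=-n\nabla L_1(t)$ and $H_+(t)=n\nabla^2L_1(t)$. Almost surely $L_1$ has a positive definite Hessian, so $g_+$ is a diffeomorphism onto its image. Let $k_\tau$ be the $N(0,\tau^2\mathrm{Id})$ density. For continuous $\varphi$ with compact support in the interior of $U$, the substitution $y=g_+(t)$ gives

$$\varphi(\hat\theta_1)=\lim_{\tau\downarrow0}\int\varphi(t)\,e^{(t-\theta)^{\rm T}g_+(t)}\,k_\tau(g_+(t))\det H_+(t)\,dt.$$

For fixed $n$ these integrals are uniformly bounded. Take expectations, apply (A.2), and write $k_\tau$ as a Fourier integral. The Cauchy–Binet formula gives

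$$E_t[\det H_+(t)\,e^{\mathrm i\zeta^{\rm T}g_+(t)}]=\frac{n!}{(n-p)!}\det\Psi(\zeta)\,\chi(\zeta)^{n-p}.$$

For $n\ge p+3$, Step 1 and dominated convergence yield

$$f_n(t)=\frac{n!}{(n-p)!}\,\frac{e^{-n\Lambda(t)}}{(2\pi)^p}\int\det\Psi(\zeta)\,\chi(\zeta)^{n-p}d\zeta .$$

*Step 3: Laplace's method.* Near zero, $|\chi(\zeta)|\le e^{-c\|\zeta\|^2}$. Together with Step 1, this shows that the region $\|\zeta\|>\log n/\sqrt n$ contributes less than any power of $1/n$ to the integral. On the remaining region, put $\zeta=z/\sqrt n$ and expand $\det\Psi$ and $\log\chi$ by Taylor's formula. Odd powers of $n^{-1/2}$ have odd coefficients in $z$ and integrate to zero. This gives the stated expansion.

To compute $c_1$, take coordinates with $J=\mathrm{Id}$. Then

$$\det\Psi=1-\tfrac12E_t[\psi_2^2\|X\|^2(X^{\rm T}\zeta)^2]+O(\|\zeta\|^3),$$

$$\log\chi=-\tfrac12\|\zeta\|^2-\tfrac{\mathrm i}6T_t[\zeta^3]+\tfrac1{24}\{E_t[(\psi_4+3\psi_2^2)(X^{\rm T}\zeta)^4]-3\|\zeta\|^4\}+O(\|\zeta\|^5).$$

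The contributions of relative order $1/n$ are:

- $-\frac12E_t[\psi_2^2\|X\|^4]$ from the determinant;
- $\frac18E_t[(\psi_4+3\psi_2^2)\|X\|^4]-\frac{p(p+2)}8$ from the quartic term;
- $-(6\|T_t\|^2+9\|\operatorname{tr}T_t\|^2)/72$ from the squared cubic term;
- $p^2/2$ from the exponent $n-p$, and $-p(p-1)/2$ from the factorials.

Their sum is (A.3). ∎

Let $\mathcal M_d$ be the algebra of functionals generated by the entries of $I^{-1}$ and the moments $\mathbb E[P(X,\sigma(X^{\rm T}\theta))]$, where $P(x,y)$ is a polynomial of degree at most $d$ in $x$. Put $\mathcal M=\bigcup_d\mathcal M_d$.

Let $\Lambda_j$ and $c_{i,j}$ be the $j$th Taylor coefficient tensors of $\Lambda$ and $c_i$ at $t=\theta$. Each $\psi_j$ is a polynomial in $\sigma$, so these tensors have entries in $\mathcal M$. By (A.1), $\Lambda_j\in\mathcal M_j$ and, for $j\ge1$, $c_{0,j}\in\mathcal M_{j+2}$. Also

$$\Lambda_0=0,\quad\Lambda_1=0,\quad\Lambda_2=I/2,\quad\Lambda_3=T/3,\quad c_{0,1}=\tfrac12T[I^{-1}].\tag{A.4}$$

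**Lemma A.3.** *There are $b_1,b_2,b_3$ with entries in $\mathcal M$ such that*

$$\kappa_1=\theta+\frac bn+\frac{b_1}{n^2}+O(n^{-3}),\qquad n\kappa_2=I^{-1}+\frac{b_2}n+O(n^{-2}),$$

$$n^2\kappa_3=-2(I^{-1})^{\otimes3}T+\frac{b_3}n+O(n^{-2}).$$

*Consequently (2.2) holds with $\gamma\in\mathcal M$.*

*Proof.* Let $z=\sqrt n(\hat\theta_1-\theta)$. By Lemma A.1 we may restrict to $\|z\|\le\log n$. There, by Lemma A.2, the density of $z$ is the $N(0,I^{-1})$ density times

$$1+\sum_{j=1}^5n^{-j/2}\pi_j(z)+O\big(n^{-3}(1+\|z\|)^C\big).$$

Each polynomial $\pi_j$ has the parity of $j$ and coefficients in $\mathcal M$. Hence odd moments contain only odd powers of $n^{-1/2}$, and even moments only even powers. This gives the form of the expansions.

For the leading terms, take $I=\mathrm{Id}$ and define the Hermite tensor by

$$\langle\xi,\mathrm{He}(z)\rangle=\xi[z^3]-3z^{\rm T}\operatorname{tr}\xi .$$

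Under the standard Gaussian law, $\mathrm{He}(z)$ is orthogonal to polynomials of degree at most two and has covariance $6\,\mathrm{Id}$ on symmetric tensors. By (A.4),

$$\pi_1=-\tfrac13T[z^3]+\tfrac12z^{\rm T}\operatorname{tr}T=-\tfrac13\langle T,\mathrm{He}(z)\rangle-\tfrac12z^{\rm T}\operatorname{tr}T.$$

So the mean and third cumulant of $z$ start with $-\operatorname{tr}T/(2\sqrt n)$ and $-2T/\sqrt n$. Finally, $\kappa_3[\kappa_2^{-1}]$ starts with $4b/n$, which gives (2.2). ∎

### A.2 The Part of the Bias That Reports Do Not Reveal

Write

$$e^{-D_t(x)}=1+\sum_{j\ge2}e_j(y)(x^{\rm T}w)^j,\qquad y=\sigma(x^{\rm T}\theta).$$

Each $e_j$ is a polynomial. Since $\psi_j=y+O(y^2)$, (A.1) gives $e_j=-\frac{j-1}{j!}y+O(y^2)$, so $e_j\ne0$. It also gives

$$e_2=-\psi_2/2,\qquad e_3=-\psi_3/3,\qquad e_5=-(\psi_5-5\psi_2\psi_3)/30.\tag{A.5}$$

Let $\mathbf e_r(x)$ list the functions $e_j(y)x^\alpha$ with $|\alpha|=j$ and $2\le j\le r$. Taking the logarithm of the series shows that $\mathbb E\,\mathbf e_r$ and $(\Lambda_2,\dots,\Lambda_r)$ determine each other through mutually inverse polynomial maps.

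**Lemma A.4.** *If a polynomial $P$ satisfies $P(X,\sigma(X^{\rm T}\theta))=0$ almost surely, then $P=0$. In particular, $\operatorname{Cov}(\mathbf e_r)$ and $\Omega$ are positive definite.*

*Proof.* The function $x\mapsto P(x,\sigma(x^{\rm T}\theta))$ is real analytic and vanishes on a set of positive measure, so it vanishes everywhere. Suppose $P=\sum_{i\ge i_0}P_i(x)y^i$ with $P_{i_0}\neq0$. Along $x_0-s\theta$ with $s\to\infty$, $y$ decays exponentially because $\theta\ne0$. Dividing by $y^{i_0}$ shows that the polynomial $s\mapsto P_{i_0}(x_0-s\theta)$ tends to zero. Hence $P_{i_0}(x_0)=0$ for every $x_0$, a contradiction. ∎

Given $r\ge5$, fix an integer $K\ge\max(r,2A+6)$ and set

$$F(t)=\Lambda(t)-\sum_{i=0}^K\varepsilon^{i+1}c_i(t).$$

This is a smooth function of $\varepsilon$ and finitely many integrals $\int\varphi(x,t,\theta)\,Q(dx)$ with smooth $\varphi$. It is therefore smooth in $(t,\theta,dQ/dQ^*,\varepsilon)$ with bounded derivatives, where densities carry the supremum norm.

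By the implicit function theorem, for small $\varepsilon$ it has a unique critical point $\mu$ near $\theta$, and $\mu$ depends smoothly on the parameters. Put $F_j=\nabla^jF(\mu)/j!$. At $\varepsilon=0$ we have $\mu=\theta$ and $F_j=\Lambda_j$.

**Lemma A.5.** *Let $\varepsilon=1/n$ and $\|t_n-\theta\|\le n^{-1/2}$. Up to total variation $o(1)$, the reports $\hat\theta_1,\dots,\hat\theta_m$ are independent with density proportional to*

$$\exp\Big\{-n\sum_{j=2}^KF_j[(t-\mu)^j]\Big\},\qquad\|t-t_n\|\le\log n/\sqrt n.\tag{A.6}$$

*Proof.* By Lemma A.1, a report leaves this ball with probability $O(e^{-c\log^2n})$. On the ball, Lemma A.2 and Taylor's formula show that $\log f_n$ differs from the exponent in (A.6) by a constant plus $O(n^{(1-K)/2}\log^{K+1}n)$. Both errors are $o(1/m)$. ∎

Define $\rho(F_2,F_3)=\frac38F_2^{-1}F_3[F_2^{-1}]$, so that $\rho(\Lambda_2,\Lambda_3)=-b$. By (A.4), $\mu=\theta-\varepsilon b+O(\varepsilon^2)$. Hence

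$$\mu=\theta+\varepsilon\rho(F_2,F_3)+\varepsilon^2h_\varepsilon(\theta,Q)\tag{A.7}$$

for a function $h_\varepsilon$ that is smooth in all its arguments. Write $h=h_0$.

**Lemma A.6.** *With $q(x)=x^{\rm T}I^{-1}x$,*

$$h=\tfrac18I^{-1}\mathbb E[(2\psi_5-7\psi_2\psi_3)\,q(X)^2X]+\text{a vector with entries in }\mathcal M_4.\tag{A.8}$$

*Proof.* Write $\equiv$ for equality up to entries in $\mathcal M_4$. Solving $\nabla F(\mu)=0$ gives $\mu=\theta-\varepsilon b+\varepsilon^2w_2+O(\varepsilon^3)$, where

$$w_2=I^{-1}(c_{1,1}-2c_{0,2}b-3\Lambda_3[bb^{\rm T}])\equiv I^{-1}c_{1,1}.$$

At $\varepsilon=0$, the derivative $\partial_\varepsilon F_j$ equals $-c_{0,j}$ plus a multiple of the contraction of $\Lambda_{j+1}$ with $b$. Thus $\partial_\varepsilon F_2\equiv0$ and $\partial_\varepsilon F_3\equiv-c_{0,3}$, and

$$h=w_2-\partial_\varepsilon\rho(F_2,F_3)\big|_{\varepsilon=0}\equiv I^{-1}c_{1,1}+\tfrac32I^{-1}c_{0,3}[I^{-1}].$$

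The weight $e^{\Lambda-D_t}$ has zero gradient at $t=\theta$. Differentiating (A.3) therefore gives

$$c_{1,1}\equiv\tfrac18\mathbb E[(\psi_5-2\psi_2\psi_3)\,q(X)^2X].$$

The coefficient of $(X^{\rm T}w)^3$ in $e^{-D_t(X)}\psi_2(X^{\rm T}t)$ is $\psi_5/6+e_2\psi_3+e_3\psi_2=(\psi_5-5\psi_2\psi_3)/6$. All other cubic terms of $\frac12\log\det J$ have coefficients in $\mathcal M_4$, so

$$c_{0,3}\equiv\tfrac1{12}\mathbb E[(\psi_5-5\psi_2\psi_3)\,q(X)X^{\otimes3}].$$

Substituting these two expressions proves (A.8). ∎

Let $\dot h$ be the influence function of $h$, so that for bounded centered $\eta$,

$$h(\theta,(1+\eta)Q)=h(\theta,Q)+\mathbb E[\dot h\eta]+O(\|\eta\|_\infty^2).$$

Let $R_r$ be the residual of $\dot h$ after $L^2(Q)$ projection on the constants and the entries of $\mathbf e_r$. Define

$$W_r=\mathbb E[R_rR_r^{\rm T}].\tag{A.9}$$

**Lemma A.7.** *For every $r\ge5$, $W_r$ is positive definite.*

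*Proof.* By (A.8), $\dot h$ is a polynomial in $(x,y)$. Its part of degree five in $x$ is $\frac18(2\psi_5-7\psi_2\psi_3)q(x)^2I^{-1}x$. Suppose $v^{\rm T}R_r=0$ almost surely for some $v\neq0$. By Lemma A.4 we may compare the parts of degree five in $x$. By (A.5), this makes $2\psi_5-7\psi_2\psi_3$ a multiple of $\psi_5-5\psi_2\psi_3$. That is impossible, because $\psi_5=y+O(y^2)$ and $\psi_2\psi_3=y^2+O(y^3)$ are linearly independent. ∎

## Appendix B: Proofs of the Main Results

By a linear change of coordinates, assume $I(\theta^*,Q^*)=\mathrm{Id}$. Such a change only rotates the standardized tensors in Algorithm 1, and the rotation cancels in (3.1).

### B.1 Proofs of Theorems 4.1 and 4.2

Fix a local sequence. By Lemmas A.1–A.3, $U_k=\kappa_2^{-1/2}(\hat\theta_k-\kappa_1)$ converges to $N(0,\mathrm{Id})$ with all moments. The sample third central moment of the $U_k$ equals the average of $\mathrm{He}(U_k)$ up to $O_{\mathbb P}(1/m)$. Also, $\mathbb E\,\mathrm{He}(U_k)$ is the third cumulant of $U_k$. Lyapunov's central limit theorem gives

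$$\big(\sqrt N(\bar\theta-\kappa_1),\ \sqrt m\,n^{3/2}(S_3-\kappa_3)\big)\Rightarrow(G_1,G_3),\qquad n(S_2-\kappa_2)=O_{\mathbb P}(m^{-1/2}).\tag{B.1}$$

Here $G_1\sim N(0,\mathrm{Id})$ and $G_3\sim N(0,6\,\mathrm{Id})$ are independent.

*Theorem 4.1.* The statement for $\bar\theta$ follows from (B.1) and Lemma A.3. For CASE, note that the average of $\|\hat\theta_k-\bar\theta\|^3$ is $O_{\mathbb P}(n^{-3/2})$. Expanding $H_0$ about $\bar\theta$ gives

$$\hat\theta_{\rm CASE}-\bar\theta=\{I+O_{\mathbb P}(n^{-1/2})\}^{-1}\{\nabla^3L_0(\bar\theta)[S_2]+O_{\mathbb P}(n^{-3/2})\}.$$

Since $\nabla^3L_0(\bar\theta)=T+O_{\mathbb P}(n^{-1/2})$, this equals $-2b/n+O_{\mathbb P}(n^{-3/2}+n^{-1}m^{-1/2})$. Finally, $u\psi_3(u)<0$ for $u\ne0$, so

$$\theta^{\rm T}Ib=-\tfrac12\mathbb E[X^{\rm T}\theta\,\psi_3\,q(X)]>0.\qquad∎$$

*Theorem 4.2.* By (B.1) and $\kappa_3=O(n^{-2})$,

$$Z_n':=\sqrt N\big(\hat\theta_{\rm SKEW}-\kappa_1+\tfrac14\kappa_3[\kappa_2^{-1}]\big)\Rightarrow G_1-\tfrac14\operatorname{tr}G_3 .$$

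By (1.3), the limit has covariance $(1+\frac6{16}\cdot\frac{p+2}3)\mathrm{Id}=\frac{p+10}8\mathrm{Id}$. Since $\gamma\in\mathcal M$, we have $\hat\gamma-\gamma=O_{\mathbb P}(n^{-1/2})$. Both claims now follow from (2.2). ∎

### B.2 Attainment in Theorem 4.3

Put $\tilde T=B^{\otimes3}T$. Both $B^2-I^{-1}$ and $\bar\theta-\theta$ are $O_{\mathbb P}(n^{-1}+m^{-1/2})$. Lemma A.3 and the consistency of the least squares coefficients give $\hat\Omega\to\Omega$ in probability and

$$\hat T_0-\tilde T=\frac1n\sum_{i\in\mathcal H_0}R(X_i)+o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(m^{-1/2}),$$

$$\hat T_1-\tilde T=-\tfrac{n^2}2(B^{-1})^{\otimes3}(S_3-\kappa_3)+O_{\mathbb P}(n^{-1}+m^{-1/2}),$$

$$\tfrac1{2n}B\operatorname{tr}\tilde T=-b/n+O_{\mathbb P}(n^{-2}+n^{-1}m^{-1/2}).$$

Moreover, $n^{-1/2}\sum_{i\in\mathcal H_0}R(X_i)\Rightarrow G_0\sim N(0,\Omega)$. This limit is independent of $(G_1,G_3)$, because deleting the single term $k=0$ does not affect (B.1).

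If $\lambda<\infty$, all remainders and $\hat\gamma/n^2$ contribute $o_{\mathbb P}(N^{-1/2})$ to (3.1). Therefore

$$\sqrt N(\hat\theta_{\rm EFF}-\theta)\Rightarrow G_1+\tfrac12\operatorname{tr}\{\sqrt\lambda M_\lambda G_0-\tfrac12(\mathrm{Id}-M_\lambda)G_3\}.$$

The tensor in braces has covariance

$$\lambda M_\lambda\Omega M_\lambda+\tfrac32(\mathrm{Id}-M_\lambda)^2=\tfrac32(\mathrm{Id}-M_\lambda),$$

which gives $V_\lambda$.

If $\lambda=\infty$, then $\hat M=O_{\mathbb P}(n^2/m)$ and $\hat T_0-\hat T_1=O_{\mathbb P}(n^{-1/2})$. So $\hat\theta_{\rm EFF}$ differs from $\hat\theta_{\rm SKEW}-\hat\gamma/n^2$ by $O_{\mathbb P}(\sqrt n/m)=o_{\mathbb P}(N^{-1/2})$. When $m=o(n^4)$ we have $n^{-5/2}=o(N^{-1/2})$, and Theorem 4.2 completes the proof. ∎

### B.3 The Lower Bound in Theorem 4.3

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each $v\in\mathbb R^d$,

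$$\log\frac{dP_{n,v}}{dP_{n,0}}=v^{\rm T}\Delta_n-\tfrac12v^{\rm T}\mathcal Jv+o_{\mathbb P}(1),\qquad\Delta_n\Rightarrow N(0,\mathcal J),\quad\mathcal J\succ0,$$

and $\nu_n(\theta_{n,v}-\theta_{n,0})\to Lv$. Then for every estimator and every $\ell$ as in (4.1),

$$\sup_{\mathcal V\text{ finite}}\liminf_n\max_{v\in\mathcal V}E_{n,v}\,\ell\big(\nu_n(\hat\theta-\theta_{n,v})\big)\ge\mathbb E\,\ell\big(N(0,L\mathcal J^{-1}L^{\rm T})\big).$$

Each alternative constructed below eventually lies in $\mathcal N_\delta$, so this conclusion implies (4.1).

Applied to the pooled data with $Q=Q^*$, the theorem shows that $I^{-1}$ is always a lower bound at rate $\sqrt N$. This settles $\lambda=0$. From now on, assume $m\ge n$.

**Likelihood of the reports.** Since $\ell$ is bounded, we may replace the law of the reports by (A.6). Take $t_n=\mu^*$, the value of $\mu$ at $(\theta^*,Q^*,1/n)$. Under the base model, $z_k=\sqrt n(\hat\theta_k-\mu^*)$ converges to $G\sim N(0,\mathrm{Id})$ with all moments.

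Suppose an alternative changes the log density of $z$ by a constant plus $m^{-1/2}P_n(z)$, where the polynomials $P_n$ have degree at most $K$ and converge to $P$. Since $\|z\|\le\log n$, the quantity $m^{-1/2}P_n(z)$ tends to zero uniformly. Expanding the normalizing constant to second order shows that the log likelihood ratio of the reports is

$$m^{-1/2}\sum_{k=1}^m\{P(z_k)-\mathbb EP(z_k)\}-\tfrac12\operatorname{Var}P(G)+o_{\mathbb P}(1).\tag{B.2}$$

**The alternatives.** Let $\lambda>0$ and $s=\sqrt{n/m}$. For a vector $u$ and a symmetric 3-tensor $\xi$, take

$$\theta=\theta^*+u/\sqrt N,\qquad Q=(1+s\eta)Q^*,\qquad\eta=\langle\Omega^{-1}\xi,R\rangle.$$

Under the base model,

$$\mathbb E\eta=0,\qquad\mathbb E[\eta\psi_2X^{\otimes2}]=0,\qquad\mathbb E[\eta\psi_3X^{\otimes3}]=\xi .$$

Write $\Delta$ for the change from the base model. The tensors $\Lambda_2$ and $\Lambda_3$ are linear in $Q$. Also, $F_j-\Lambda_j$ is $\varepsilon$ times a smooth function, and $s\varepsilon\sim N^{-1/2}$. Therefore

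$$\Delta F_2=O(N^{-1/2}),\qquad\Delta F_3=s\xi/3+O(N^{-1/2}),\qquad\Delta F_j=O(s)\quad(j\ge4).$$

By (A.7), $\sqrt N\,\Delta\mu\to u+\frac12\operatorname{tr}\xi$.

In the variable $z$, the exponent of (A.6) is $-\sum_jn^{1-j/2}F_j[(z-\sqrt n\,\Delta\mu)^j]$. For $j\ge4$ we have $n^{1-j/2}s=o(m^{-1/2})$. Hence (B.2) holds with

$$P(z)=(u+\tfrac12\operatorname{tr}\xi)^{\rm T}z-\tfrac13\xi[z^3]=(u-\tfrac12\operatorname{tr}\xi)^{\rm T}z-\tfrac13\langle\xi,\mathrm{He}(z)\rangle.$$

The master's sample is independent of the reports. Its covariates contribute information $ns^2\mathbb E\eta^2\to\langle\xi,\Omega^{-1}\xi\rangle/\lambda$. Its labels contribute none in the limit, because $\Delta\theta=o(n^{-1/2})$. The joint experiment is thus locally asymptotically normal in $(u,\xi)$, with information form

$$\|u-\tfrac12\operatorname{tr}\xi\|^2+\big\langle\xi,(\tfrac23\mathrm{Id}+\lambda^{-1}\Omega^{-1})\xi\big\rangle.$$

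This form is block diagonal in $(u-\frac12\operatorname{tr}\xi,\ \xi)$. The bound for $u$ is therefore

$$\mathrm{Id}+\tfrac14\operatorname{tr}\circ(\tfrac23\mathrm{Id}+\lambda^{-1}\Omega^{-1})^{-1}\circ\operatorname{tr}^*=V_\lambda.\qquad∎$$

### B.4 Proof of Theorem 4.4

Positive definiteness is Lemma A.7.

**Lower bound.** An aggregator can ignore extra reports, so we may assume $m\ge n$. We move $\theta$ while holding $\mu,F_2,\dots,F_r$ exactly fixed.

For $u\in\mathbb R^p$, let $\eta=-u^{\rm T}W_r^{-1}R_r$. Under the base model,

$$\mathbb E\eta=0,\qquad\mathbb E[\eta\,\mathbf e_r]=0,\qquad\mathbb E[\dot h\eta]=-u,\qquad\mathbb E\eta^2=u^{\rm T}W_r^{-1}u.$$

Consider

$$\theta=\theta^*+a,\qquad Q=\{1+s\eta+\beta^{\rm T}(\mathbf e_r-\mathbb E\mathbf e_r)\}Q^*,$$

with $\mathbf e_r$ and its mean evaluated at the base model. Let $\Phi(a,\beta;s,\varepsilon)$ be the resulting change in $(\mu,F_2,\dots,F_r)$ at a fixed $\varepsilon$.

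At the origin, the derivative of $\Phi$ in $(a,\beta)$ is block triangular, because $\mu=\theta$ when $\varepsilon=0$. Its diagonal blocks are the identity and an invertible matrix times $\operatorname{Cov}(\mathbf e_r)$. It is therefore invertible by Lemma A.4.

The implicit function theorem gives a locally unique smooth solution $(a,\beta)(s,\varepsilon)$ of $\Phi=0$. This solution vanishes when $s=0$. It also vanishes when $\varepsilon=0$, because $\eta$ leaves $\mathbb E\mathbf e_r$ unchanged. Hence $(a,\beta)=O(s\varepsilon)$.

Take $s=n^{-1/2}$ and $\varepsilon=1/n$. Since $\mu$, $F_2$ and $F_3$ are unchanged, (A.7) yields

$$a=-\varepsilon^2\Delta h_\varepsilon=-\varepsilon^2\{s\,\mathbb E[\dot h\eta]+O(s^2+s\varepsilon)\}=n^{-5/2}(u+o(1)).$$

In the variable $z$, only the terms of degree $j>r$ in (A.6) change. Their coefficients change by $O(n^{1-j/2}s)=O(n^{-r/2})=o(m^{-1/2})$. So (B.2) holds with $P=0$, and the reports contribute no information.

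The master's covariate density is multiplied by $1+n^{-1/2}\eta+O(n^{-3/2})$, and its labels again contribute nothing. The experiment is thus locally asymptotically normal in $u$ with information $W_r^{-1}$. The minimax theorem gives the lower bound $W_r$ at rate $n^{5/2}$.

**Attainment.** Let $m\gg n^{r-1}$ and fix a local sequence. We fit the exponent in (A.6) by score matching. That is, let $\hat P$ minimize

$$\sum_{k=1}^m\Big\{\tfrac12\|\nabla P(\hat\theta_k)\|^2-\operatorname{div}\nabla P(\hat\theta_k)\Big\}$$

over polynomials of degree at most $K$, modulo constants. Let $\hat\mu$ minimize $\hat P$ on the ball of radius $n^{-1/2}$ about $\bar\theta$, and put $\hat F_j=\nabla^j\hat P(\hat\mu)/(n\,j!)$.

For the analysis, use (A.6) with $t_n=\mu$ and the variable $z=\sqrt n(t-\mu)$. The criterion changes only by a positive factor. The true exponent is $-P_n$, where $P_n(z)=\sum_jn^{1-j/2}F_j[z^j]$ converges to $\|z\|^2/2$. For each nonconstant monomial $\varphi$ of degree at most $K$, the normal equations read

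$$\frac1m\sum_k\nabla(\hat P-P_n)(z_k)^{\rm T}\nabla\varphi(z_k)=\frac1m\sum_k\{\operatorname{div}\nabla\varphi-\nabla P_n^{\rm T}\nabla\varphi\}(z_k).$$

By integration by parts, the mean of the right side is a boundary term of size $O(e^{-c\log^2n})$. Its variance is $O(1/m)$. The Gram matrix on the left converges to its Gaussian counterpart, which is positive definite. So the coefficients of $\hat P-P_n$ are $O_{\mathbb P}(m^{-1/2})$.

With probability tending to one, $\hat P$ is uniformly strongly convex on $\|z\|\le2$. Also $\sqrt n(\bar\theta-\mu)=o_{\mathbb P}(1)$. It follows that

$$\hat\mu-\mu=O_{\mathbb P}(N^{-1/2}),\qquad\hat F_j-F_j=O_{\mathbb P}(n^{j/2-1}m^{-1/2}).$$

Since $m\gg n^4$, (A.7) gives

$$\hat\mu-n^{-1}\rho(\hat F_2,\hat F_3)=\theta+n^{-2}h+o_{\mathbb P}(n^{-5/2}).\tag{B.3}$$

For $j\le r$ we also have $\hat F_j-\Lambda_j=o_{\mathbb P}(n^{-1/2})$. Substituting the $\hat F_j$ into the polynomial map from $(\Lambda_2,\dots,\Lambda_r)$ to $\mathbb E\mathbf e_r$ gives an estimate $\hat{\mathbf e}=\mathbb E\mathbf e_r+o_{\mathbb P}(n^{-1/2})$.

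Evaluate $\dot h$ and $\mathbf e_r$ at $(\bar\theta,\hat Q)$. Let $\hat\beta$ be the slope in the least squares regression of $\dot h$ on $(1,\mathbf e_r)$ over the master's sample, and set

$$\hat h=h(\bar\theta,\hat Q)-\hat\beta\Big(\int\mathbf e_r\,d\hat Q-\hat{\mathbf e}\Big).$$

Here $\bar\theta-\theta=O_{\mathbb P}(1/n)$, and $\hat\beta$ is consistent by Lemma A.4. The delta method gives

$$\sqrt n(\hat h-h)=n^{-1/2}\sum_{i\in\mathcal H_0}R_r(X_i)+o_{\mathbb P}(1)\Rightarrow N(0,W_r).$$

By (B.3), the aggregator $\hat\mu-\rho(\hat F_2,\hat F_3)/n-\hat h/n^2$ attains $W_r$ at rate $n^{5/2}$. ∎

### B.5 Proof of Corollary 4.1

Theorem 4.2 gives the upper bound on the rate. The pooled-data bound in Section B.3, together with Theorem 4.4 for some $r>A$, gives the matching lower bound. The rate is of order $N^{-1/2}$ exactly when $m=O(n^4)$.

If $m=o(n^2)$, Theorem 4.3 shows that $I^{-1}$ is attained. Otherwise $m/n^2\to\lambda\in(0,\infty]$ along a subsequence. There $V_\lambda\succ I^{-1}$, by (1.3) and $\Omega\succ0$, so the lower bound in Theorem 4.3 rules out attaining $I^{-1}$. ∎
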